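# REGULAR EQUATIONS FOR SEMIDEFINITE PROGRAMS WITHOUT A CONSTRAINT QUALIFICATION, AND THE LOCAL UNIVERSALITY OF SECOND-ORDER CONE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the semidefinite program

$$(P)\qquad \mu=\inf\{c\cdot x:\ g(x)\in S\},$$

where $g$ is affine and $S$ is the cone of positive semi-definite matrices. Whenever $\mu$ is finite, we show that the minimal face, the value $\mu$ and a Lagrange multiplier for the reduced program can be read from a zero, with invertible Jacobian, of a polynomial system of polynomial size. No constraint qualification, strict complementarity or nondegeneracy is assumed. The proof attaches a unique weighted flag to each subspace of symmetric matrices. We also show that every function defined implicitly by such a system is locally the value of a second-order cone program of comparable size. The system depends on the instance, and no polynomial time method of finding it is claimed.

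*Mathematics subject classification*: primary 90 C 22; secondary 65 H 10, 68 Q 17.

*Keywords*: facial reduction, minimal face, strict complementarity, Newton's method, error bounds, second-order cone, symmetric matrices.

## 1. Introduction

In this paper we study how the minimal face of a semidefinite program is determined by its data. Borwein and Wolkowicz (1981) proved that the Lagrange multiplier theorem needs no constraint qualification once the cone is replaced by this face. To use their theorem one must find the face, and for ordinary convex programs they refer to the procedure of Abrams and Kerzner (1978).

For matrices the task appears far more delicate. An $n\times n$ matrix which violates the constraints by $t$ may be at a distance of order $t^{\theta}$ from the feasible set, with $\theta$ exponentially small in $n$, Sturm (2000). The usual optimality equations have an invertible Jacobian under strict complementarity and nondegeneracy, Alizadeh and others (1998). In general they are singular, or have no solution at all.

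Our main result, Theorem 5.1, is that this singularity can always be removed at polynomial cost. For every semidefinite program with finite value there is a square polynomial system, of polynomial size, with a nonsingular zero which yields the minimal face, the value and a multiplier. Newton's method for that system is therefore locally quadratically convergent, however many steps facial reduction requires.

The source of the system is Theorem 3.1, a matrix counterpart of the strict complementarity theorem of Goldman and Tucker (1956). They divide the coordinates into two classes. We attach to every subspace of symmetric matrices a unique flag with rational weights in $[0,1]$, and strict complementarity is the case in which only the weights 0 and 1 occur. The minimal face is one member of the flag, and the flag as a whole solves a regular system of cubic equations.

The closest earlier result known to us is that of Kolmogorov and others (2024), who construct a system having a feasible matrix of maximal rank as an isolated real zero. An isolated zero may still be singular. The general remedy is deflation, Leykin and others (2006), which may double the size of the system at each stage. Ramana (1997) gave an exact dual of polynomial size, but it need not be regular. Cheung and others (2013) proved backward stability for a step of facial reduction. Rates associated with facial reduction are studied in Sremac and others (2021), Pataki and Touzov (2021) and Pataki (2026). The idea of seeking a canonical weighted flag, and of expecting it to be rigid, comes from invariant theory, Kempf (1978) and Hesselink (1979). We use no result from that theory.

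In section two we define regularity. In section three we construct the flag, and in section four we derive its equations. Section five contains the main theorem. In section six we show that every regular implicit function is locally the value of a small second-order cone program. It follows that the same holds for the finite values of semidefinite programs, on each piece of a finite partition of the data. Section seven gives the exact exponent in the error bound for a subspace, and a bound on the ramification of the central path.

All of these results are local or asymptotic. We do not bound the radius of convergence of Newton's method, and we do not settle whether semidefinite feasibility can be decided in polynomial time.

## 2. Preliminaries

Let $Y$ be the space of real symmetric $n\times n$ matrices, with $\langle X,W\rangle=\operatorname{tr}XW$, and let $S$ be the cone of positive semi-definite matrices in $Y$. We write $X\preceq W$ when $W-X\in S$, and $X\succ0$ when $X$ is positive definite. Our program is

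$$(P)\qquad \mu=\inf\Big\{c\cdot x:\ g(x)=G_0+\sum_{i=1}^m x_iG_i\in S\Big\}.\tag{2.1}$$

Its *data* are $y=(c,G_0,\dots,G_m)$. The feasible set $A$ is assumed non-empty. The *minimal face* $S^f$ is the smallest face of $S$ containing $g(A)$, and

$$A^f=\{x: g(x)\in S^f-S^f\}.$$

A face of $S$ consists of the members of $S$ whose range lies in a fixed subspace. So $S^f$ is determined by any $\hat x\in A$ for which $g(\hat x)$ has maximal rank. When $\mu$ is finite, a *multiplier* is a matrix $\lambda\in S$ with

$$c\cdot x-\langle\lambda,g(x)\rangle=\mu\quad\text{for all }x\in A^f.\tag{2.2}$$

Multipliers exist by Theorem 4.1 and Corollary 4.2 of Borwein and Wolkowicz (1981). We need this only in the classical case where some $g(x)$ is positive definite, so that $A^f=\mathbf R^m$.

We use three standard facts about semialgebraic sets, for which see Bochnak and others (1998). A semialgebraic function of $t>0$ either vanishes for all small $t$ or is asymptotic to a non-zero multiple of a power of $t$ as $t\downarrow0$. A semialgebraic relation has a semialgebraic selection. A semialgebraic map is continuous on each piece of some finite semialgebraic partition of its domain.

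DEFINITION 2.1. An *$s$-system* is a polynomial map $\Phi:\mathbf R^N\times\mathbf R^k\to\mathbf R^k$, with $k\le s$, such that $\Phi(y,w)$ can be computed from $y$, $w$ and 1 by at most $s$ additions, subtractions and multiplications. A vector $\xi$ is *$s$-regular over* $y$ if its coordinates occur among those of a vector $w$ such that, for some $s$-system,

$$\Phi(y,w)=0\quad\text{and}\quad \partial_w\Phi(y,w)\text{ is invertible.}\tag{2.3}$$

For given $N$ and $s$ there are finitely many $s$-systems. Under (2.3), Newton's method converges quadratically from all points near $w$, and each step costs $O(s^3)$ arithmetic operations.

LEMMA 2.1. (a) *In Definition* 2.1 *one may allow more equations than unknowns, provided that $\partial_w\Phi(y,w)$ is injective.*

(b) *If $\xi$ is $s$-regular over $y$ and $\eta$ is $s'$-regular over $(y,\xi)$, then $(\xi,\eta)$ is $(s+s')$-regular over $y$.*

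(c) *A consistent linear system has a solution, and a matrix has bases for its range and null space, which are regular over the coefficients, with size polynomial in the dimensions.*

PROOF. For (a), keep a square subsystem with invertible Jacobian. For (b), the combined Jacobian is block triangular. For (c), use a maximal invertible submatrix.

## 3. Facial reduction with weights

Fix a vector of *weights* $a\in[0,1]^n$, and give the position $(i,j)$ the *degree* $(a_i+a_j)/2$. Let $Y_\gamma$ consist of the matrices supported on positions of degree $\gamma$, and let $Y_{\le\gamma}$ be the sum of the $Y_\delta$ with $\delta\le\gamma$. Thus $Y_0$ and $Y_1$ are the diagonal blocks belonging to the weights 0 and 1.

The degree of a non-zero $Z\in Y$ is the largest degree of a non-zero entry. Its *leading part* $\bar Z$ is its component of that degree. For a subspace $L$ of $Y$, let $\bar L$ be the span of the leading parts of its members.

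Gaussian elimination, with the positions taken in order of decreasing degree, gives a basis $Z_1,\dots,Z_d$ of $L$ whose leading parts are linearly independent. We call such a basis *adapted* and denote its degrees by $\gamma_1,\dots,\gamma_d$. These leading parts cannot cancel. Hence they span $\bar L$, and the $Z_k$ with $\gamma_k\le\gamma$ span $L\cap Y_{\le\gamma}$.

Put $D_t=\operatorname{diag}(t^{a_i/2})$ and $L_t=D_t^{-1}LD_t^{-1}$. Then $L_t$ has the basis

$$Z_k(t)=t^{\gamma_k}D_t^{-1}Z_kD_t^{-1},\tag{3.1}$$

and $Z_k(t)\to\bar Z_k$ as $t\downarrow0$. Consequently

$$L_t\to\bar L,\qquad D_tL^\perp D_t=L_t^\perp\to\bar L^\perp.\tag{3.2}$$

DEFINITION 3.1. The weights $a$ *balance* $L$ if each of

$$\bar L+Y_1\quad\text{and}\quad \bar L^\perp+Y_0$$

contains a positive definite matrix. For an invertible matrix $h$, the pair $(h,a)$ balances $L$ if $a$ balances $hLh^T$.

Balancing weights describe the nearly feasible matrices

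$$F(t)=\{X\in S:\ \operatorname{tr}X\le1,\ \operatorname{dist}(X,L)\le t\}.\tag{3.3}$$

PROPOSITION 3.1. *Suppose that $a$ balances $L$.*

(a) *There is a constant $K$ such that, for small $t>0$, every $X\in F(t)$ satisfies $X\preceq KD_t^2$ and some $X\in F(t)$ satisfies $X\succeq K^{-1}D_t^2$.*

(b) *$L\cap S\subset Y_0$, and some member of $L\cap S$ is positive definite on the block of weight* 0. *Thus $S\cap Y_0$ is the smallest face containing $L\cap S$.*

PROOF. (a) Choose positive definite matrices $X'+X''$ and $W'+W''$, where $X'\in\bar L$, $X''\in Y_1$, $W'\in\bar L^\perp$ and $W''\in Y_0$. By (3.2) there are $X'_t\in L_t$ and $W'_t\in L_t^\perp$ tending to $X'$ and $W'$. Set

$$X(t)=D_t(X'_t+X'')D_t,\qquad W(t)=tD_t^{-1}(W'_t+W'')D_t^{-1}.$$

Both are bounded, because the weights lie in $[0,1]$. Moreover $X(t)\in L+tX''$ and $W(t)\in L^\perp+tW''$. For some $\varepsilon>0$ and all small $t$,

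$$X(t)\succeq\varepsilon D_t^2,\qquad W(t)\succeq\varepsilon tD_t^{-2}.$$

A fixed positive multiple of $X(t)$ lies in $F(t)$, which proves the second assertion. If $X\in F(t)$, then $X$ and $W(t)$ are bounded and lie within $O(t)$ of orthogonal subspaces. Hence $\langle X,W(t)\rangle=O(t)$. So $\operatorname{tr}(D_t^{-1}XD_t^{-1})$ is bounded, which proves the first.

(b) A member of $L\cap S$ with trace at most 1 lies in every $F(t)$, and so in $Y_0$ by (a). The component of $X'$ of degree 0 lies in $\bar L\cap Y_0=L\cap Y_0$. It is a principal submatrix of $X'+X''$, and is therefore positive definite on its block.

We shall obtain balancing weights from a curve. The point of the next lemma is that a single fixed basis suffices.

LEMMA 3.1. *Let $X(t)$, $0<t\le1$, be a semialgebraic curve in $Y$ such that, for a constant $K>0$,*

$$K^{-1}tI\preceq X(t)\preceq KI,\qquad X(t')\preceq KX(t)\ \text{ if } t'\le t.\tag{3.4}$$

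(a) *After an orthogonal change of basis there are weights $a$ for which $D_t^{-1}X(t)D_t^{-1}$ tends to a positive definite matrix $X_0$.*

(b) *If also $\operatorname{dist}(X(t),L)=O(t)$ and $\operatorname{dist}(X(t)^{-1},L^\perp)=O(1)$, then in that basis*

$$X_0\in\bar L+Y_1,\qquad X_0^{-1}\in\bar L^\perp+Y_0.\tag{3.5}$$

PROOF. (a) For $v\ne0$, the function $v^TX(t)v$ has exact order $t^{\omega(v)}$ for some $\omega(v)\in[0,1]$. By the triangle inequality, the sets $\{v:\omega(v)\ge\alpha\}\cup\{0\}$ form a chain of subspaces. Take an orthonormal basis $e_i$ containing a basis of each of them, and put $a_i=\omega(e_i)$. Every non-zero combination of the basis vectors of weight $\alpha$ then has $\omega=\alpha$.

The matrix $D_t^{-1}X(t)D_t^{-1}$ is positive definite with bounded diagonal. Its entries are therefore bounded, and so converge. Call the limit $X_0$. For $0<s\le1$, the inequality $X(st)\preceq KX(t)$ gives

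$$D_sX_0D_s\preceq KX_0.$$

Suppose that $X_0v=0$. Then $X_0D_sv=0$ for all these $s$. Distinct powers of $s$ are linearly independent, so the component $v_\alpha$ of $v$ of each weight $\alpha$ lies in the null space of $X_0$. This says that $v_\alpha^TX(t)v_\alpha=o(t^\alpha)$, which forces $v_\alpha=0$. Hence $X_0\succ0$.

(b) Write $X(t)=Z+tR$, with $Z\in L$ and $R$ bounded. Every cluster point of $tD_t^{-1}RD_t^{-1}$ lies in $Y_1$, and $D_t^{-1}ZD_t^{-1}$ lies in $L_t$. So (3.2) gives the first inclusion. For the second, write $X(t)^{-1}=W+R'$, with $W\in L^\perp$ and $R'$ bounded. Every cluster point of $D_tR'D_t$ lies in $Y_0$, and (3.2) applies again.

THEOREM 3.1. *Let $L$ be any subspace of $Y$.*

(a) *Some pair $(h,a)$ with $h$ orthogonal balances $L$. Moreover* (3.5) *holds for $hLh^T$ and some $X_0\succ0$.*

(b) *The subspaces*

$$U_\alpha=\operatorname{span}\{h^Te_i:\ a_i\ge\alpha\}\tag{3.6}$$

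*are the same for all pairs $(h,a)$ which balance $L$. In particular the weights are unique up to order.*

(c) *The weights are rational, with a common denominator at most $6^{n/2}$.*

PROOF. (a) For $0<t\le1$, let $X(t)$ be the unique minimizer of $\operatorname{tr}X-\log\det X$ over the positive definite members of $L+tI$. It is characterized in that set by $I-X(t)^{-1}\in L^\perp$, so it is semialgebraic in $t$. Put $W(t)=tX(t)^{-1}$. Since $X(t')-t'I$ is orthogonal to $W(t)-tI$,

$$\langle X(t'),W(t)\rangle=t\operatorname{tr}X(t')+t'\operatorname{tr}W(t)-ntt'.\tag{3.7}$$

Taking $t'=t$ gives $\operatorname{tr}X(t)+\operatorname{tr}W(t)=n(1+t)\le2n$. For $t'\le t$, (3.7) then gives $\operatorname{tr}(X(t)^{-1}X(t'))\le4n$. Thus (3.4) holds with $K=4n$, and both parts of Lemma 3.1 apply.

(b) Congruence by $h$ carries $F(t)$ into a fixed multiple of the corresponding set for $hLh^T$, and the same holds for its inverse. Let $v=h^Tz\neq0$. By Proposition 3.1(a),

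$$\max\{v^TXv:X\in F(t)\}$$

has exact order $t^{\omega}$, where $\omega=\min\{a_i:z_i\ne0\}$. So $U_\alpha$ is the set of $v$ for which this maximum is $O(t^\alpha)$. That set depends only on $L$.

(c) Consider all the equalities which hold among the numbers $0$, $1$ and $(a_i+a_j)/2$. Let $a'$ be close to $a$ and satisfy them too. Then $a'$ puts these numbers in the same order as $a$ does. So $a'\in[0,1]^n$, and it defines the same leading parts and the same $Y_0$ and $Y_1$. Hence $(h,a')$ balances $L$, and $a'=a$ by (b).

The equalities therefore have $a$ as their only solution. They follow from those equations of the forms

$$a_i=0,\qquad a_i=1,\qquad a_i=a_j,\qquad a_i+a_j=2a_k,\qquad a_i+a_j=a_k+a_l,$$

with distinct indices, which $a$ satisfies. Choose $n$ independent ones. Each row of coefficients has length at most $\sqrt6$, so Cramer's rule and Hadamard's inequality complete the proof.

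REMARK 3.1. Suppose that $X\in L\cap S$ and $W\in L^\perp\cap S$ satisfy $X+W\succ0$. Then the weight 0 on the range of $X$ and the weight 1 on the range of $W$ balance $L$. Conversely, suppose that only the weights 0 and 1 occur. In the proof of Proposition 3.1, the component of $X'$ of degree 0 and the component of $W'$ of degree 1 then form such a pair. Fractional weights thus occur exactly when strict complementarity fails.

## 4. Equations for the minimal face

We first show that the leading space admits no infinitesimal symmetry which raises degrees.

LEMMA 4.1. *Suppose that* (3.5) *holds with $X_0\succ0$. Let $e>0$, and let $E$ be an $n\times n$ matrix with $E_{ij}=0$ unless $a_i-a_j=2e$. If $EZ+ZE^T\in\bar L$ for all $Z\in\bar L$, then $E=0$.*

PROOF. The map $Z\mapsto EZ+ZE^T$ sends $Y_\gamma$ into $Y_{\gamma+e}$, and so annihilates $Y_1$. Its adjoint $W\mapsto E^TW+WE$ preserves $\bar L^\perp$ and annihilates $Y_0$. Put $N=X_0^{-1/2}EX_0^{1/2}$. By (3.5),

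$$0=\langle EX_0+X_0E^T,\ E^TX_0^{-1}+X_0^{-1}E\rangle=\|N+N^T\|^2.$$

So $N$ is skew-symmetric. It is also nilpotent, because $E$ is. Hence $N=0$.

Now let $B=(B_1,\dots,B_d)$ be a basis of $L$, and take $(h,a)$ from Theorem 3.1(a). Choose an invertible $d\times d$ matrix $C$ such that

$$Z_k=h\Big(\sum_lC_{kl}B_l\Big)h^T$$

is an adapted basis of $hLh^T$, with degrees $\gamma_k$. Then $(h,C)$ solves

$$\Big[h\Big(\sum_lC_{kl}B_l\Big)h^T\Big]_{ij}=0\qquad\text{whenever } i\le j\text{ and }\tfrac12(a_i+a_j)>\gamma_k.\tag{4.1}$$

Two normalizations are needed. First, we may multiply $h$ on the left by any invertible $p$ with $p_{ij}=0$ for $a_i>a_j$. Such a $p$ preserves each $Y_{\le\gamma}$ and acts on leading parts through its block diagonal part $p_0$. So (4.1) persists, and (3.5) holds with $p_0X_0p_0^T$. Secondly, we may multiply $C$ on the left by any invertible matrix whose $(k,l)$ entry vanishes for $\gamma_l>\gamma_k$.

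By block elimination with column pivoting we may therefore assume that

$$h=(I+u)\Pi,\qquad C=(I+v)\Pi',\tag{4.2}$$

where $\Pi$ and $\Pi'$ are permutation matrices, $u_{ij}=0$ unless $a_i>a_j$, and $v_{kl}=0$ unless $\gamma_l>\gamma_k$. We fix $a$, the $\gamma_k$, $\Pi$ and $\Pi'$. Then (4.1) is a system of degree at most three in the free entries of $u$ and $v$. It has fewer than $(n^2+d^2)/2$ unknowns and at most $dn^2$ equations.

THEOREM 4.1. (a) *At the solution just described, the Jacobian of* (4.1) *with respect to $(u,v)$ is injective.*

(b) *Near this point, the solutions $(B,u,v)$ of* (4.1) *form the graph of an analytic map $B\mapsto(u,v)$ over an analytic submanifold $\mathcal M$ of $Y^d$. The codimension of $\mathcal M$ is the number of equations less the number of unknowns.*

(c) *After shrinking $\mathcal M$, for every $B\in\mathcal M$ the corresponding pair $(h,a)$ balances $\operatorname{span}B$. The smallest face containing $S\cap\operatorname{span}B$ is $h^{-1}(S\cap Y_0)h^{-T}$.*

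PROOF. (a) Write $L$ for $hLh^T$. A variation of $(u,v)$ has the form $\dot h=Eh$, $\dot C=JC$, where $E$ and $J$ have the zero patterns of $u$ and $v$. It lies in the null space of the Jacobian exactly when

$$EZ_k+Z_kE^T+\sum_lJ_{kl}Z_l\in Y_{\le\gamma_k}\quad\text{for all }k.\tag{4.3}$$

Suppose that $E\ne0$. Let $2e>0$ be the largest value of $a_i-a_j$ with $E_{ij}\ne0$, and let $E'$ consist of the entries of $E$ with this difference. Then $EZ_k+Z_kE^T$ lies in $Y_{\le\gamma_k+e}$, and its component of degree $\gamma_k+e$ is

$$E'\bar Z_k+\bar Z_kE'^T.\tag{4.4}$$

By (4.3), the member $-\sum_lJ_{kl}Z_l$ of $L$ also lies in $Y_{\le\gamma_k+e}$ and has the same component. So (4.4) is either zero or a leading part of a member of $L$. It therefore lies in $\bar L$ for each $k$. Lemma 4.1 gives $E'=0$, a contradiction.

Hence $E=0$. Now (4.3) places a combination of the $Z_l$ with $\gamma_l>\gamma_k$ in $Y_{\le\gamma_k}$. Since the basis is adapted, $J=0$.

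(b) For fixed $(h,C)$ the map $B\mapsto(Z_1,\dots,Z_d)$ is a linear isomorphism, and the equations set distinct coordinates of the image to zero. The Jacobian with respect to $B$ is therefore surjective, and the solutions form an analytic manifold. By (a), its projection to the space of $B$ is an immersion at the given point, and hence locally an embedding.

(c) At a nearby solution $Z_k$ lies in $Y_{\le\gamma_k}$, and its component of degree $\gamma_k$ is close to the original $\bar Z_k$. These components remain independent, so they span the new leading space. This space and its orthogonal complement are thus close to the original ones. The two conditions of Definition 3.1 persist, and Proposition 3.1(b) applies.

COROLLARY 4.1. *Some square subsystem of* (4.1) *has the following properties. Newton's method for it converges quadratically to $(u,v)$ from all nearby points. If $B$ is changed by an arbitrary error of sufficiently small size $\delta$, the subsystem still has a solution within $O(\delta)$ of $(u,v)$.*

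PROOF. Choose a subsystem with invertible Jacobian, and use the implicit function theorem.

Thus, once the subsystem is known, inexact data determine the minimal face of the exact problem with an error proportional to the error in the data.

## 5. A general regularity theorem

We can now treat $(P)$ itself.

THEOREM 5.1. *There is a polynomial $\pi$ such that, for every feasible instance of $(P)$, the following are jointly $\pi(m+n)$-regular over the data:*

(a) *a point $\hat x\in A$ with $g(\hat x)$ in the relative interior of $S^f$;*

(b) *if $\mu$ is finite, the value $\mu$ and a multiplier $\lambda$;*

(c) *if $\mu$ is attained, an optimal solution.*

PROOF. Here "regular" means regular with size polynomial in $m+n$. Each construction below is used a bounded number of times, so Lemma 2.1 allows us to compose them.

*Step* 1: *the face.* Let $L$ be spanned by $\operatorname{diag}(G_0,1)$ and the matrices $\operatorname{diag}(G_i,0)$, and choose a basis $B$ from among these. By Theorem 4.1(a), $(h,C)$ is regular. Regard

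$$Z(\xi)=\sum_{\gamma_k=0}\xi_kZ_k$$

as a matrix on the block of weight 0. By Proposition 3.1(b) it is positive definite for some $\xi$. So $\operatorname{tr}Z(\xi)-\log\det Z(\xi)$ has a minimizer, which solves

$$Z(\xi)W=I,\qquad \operatorname{tr}\big(Z_k(I-W)\big)=0\quad(\gamma_k=0).$$

A null vector of the Jacobian has $\dot W=-W\dot ZW$ and $\operatorname{tr}(\dot ZW\dot ZW)=0$, and so vanishes. Hence $\xi$ is regular.

The matrix $\sum_{k,l}\xi_kC_{kl}B_l$ has maximal rank in $L\cap S$. Its last diagonal entry is positive, since $A\ne\varnothing$. Dividing its coefficients by that entry gives $\hat x$, and proves (a).

By Lemma 2.1(c) there are regular matrices $R$ and $T$ whose columns are bases of the range of $g(\hat x)$ and of $A^f-\hat x$ respectively. Then $\mu-c\cdot\hat x$ is the value of

$$(P^f)\qquad\inf\{c\cdot Tz:\ R^Tg(\hat x+Tz)R\succeq0\}.\tag{5.1}$$

This program has regular data and is strictly feasible at $z=0$.

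*Step* 2: *an attained value is regular.* By (5.1) we may assume that $g(0)\succ0$. Since $\mu$ is finite, we may discard variables until $G_1,\dots,G_m$ are independent. If $c=0$ there is nothing to prove, so let $c_1\ne0$. For real $s$ put

$$L(s)=\Big\{\operatorname{diag}\Big(x_0G_0+\sum_{i\ge1}x_iG_i,\ x_0\Big):\ c\cdot x=sx_0\Big\}.$$

The vectors $(x_0,x)=(c_1,se_1)$ and $(0,c_1e_i-c_ie_1)$, $i\ge2$, give a basis $B(s)$ of $L(s)$ which is affine in $s$. Form (4.1) for $L(\mu)$, substitute $B(s)$ for $B$, and treat $s$ as a further unknown. We claim that the Jacobian remains injective at $s=\mu$. By Theorem 4.1(a) it suffices to show that $\dot s=0$ for each null vector $(\dot s,\dot h,\dot C)$.

Let $x^*$ be optimal and let $X=\operatorname{diag}(g(x^*),1)$. Then $X\in L(\mu)\cap S$, so $hXh^T\in Y_0$. Thus, for a suitable fixed $\xi$, the matrix $X$ is the value at the given solution of

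$$X(s,C)=\sum_{\gamma_k=0}\xi_k\sum_lC_{kl}B_l(s)\in L(s).$$

Let $\dot X$ be the derivative of this expression along the null vector, and put $H=h^{-1}\dot h$. The linearized equations with $\gamma_k=0$ give

$$\dot X+HX+XH^T\in h^{-1}Y_0h^{-T}.\tag{5.2}$$

Take $\lambda$ from (2.2) and put $\Lambda=\operatorname{diag}(\lambda,0)$. On $L(s)$ the functional $\langle\Lambda,\cdot\rangle$ equals $(s-\mu)x_0$. Since $x_0=1$ at $X$,

$$\langle\Lambda,\dot X\rangle=\dot s.$$

On the other hand, $\Lambda$ is positive semi-definite and orthogonal to $L(\mu)$. Hence $\Lambda X=0$, and by Proposition 3.1(b) $\Lambda$ is orthogonal to $h^{-1}Y_0h^{-T}$. Pairing (5.2) with $\Lambda$ gives $\dot s=0$, as claimed.

*Step* 3: *the general case.* Let $\mu$ be finite. Write the constraint of (5.1) as $G_0^f+\sum_iz_iG_i^f\succeq0$ and its objective as $c^f\cdot z$. By strict feasibility, the dual program

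$$\inf\{\langle\Lambda,G_0^f\rangle:\ \Lambda\succeq0,\ \langle\Lambda,G_i^f\rangle=c_i^f\text{ for all }i\ge1\}$$

attains its value, which is $c\cdot\hat x-\mu$. Solving the linear equations puts it in the form (2.1), with regular data and a regular additive constant. Step 2 therefore shows that $\mu$ is regular.

Adjoin to the dual the constraint that its objective be at most its optimal value. Step 1 now supplies a regular optimal $\Lambda$, and $\lambda=R\Lambda R^T$ satisfies (2.2). This proves (b). For (c), apply Step 1 to the constraint $\operatorname{diag}(g(x),\mu-c\cdot x)\succeq0$.

## 6. Reduction to second-order cones

By a *second-order cone program of size $r$* we mean an instance of $(P)$, with $m,n\le r$, whose matrices are block diagonal with blocks of order at most two. The next theorem shows that these programs locally realize every regular implicit function, convex or not. The use of duality to subtract one optimal value from another follows Tarasov and Vyalyi (2008), who simulated arithmetic circuits by semidefinite programs.

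THEOREM 6.1. *Let $\Phi$ be an $s$-system, in which arbitrary real constants are now permitted, and let* (2.3) *hold at $(y^0,w^0)$. Let $\varphi(y)$ be a coordinate of the implicit function $w(y)$. Then there is a family $(Q_y)$ of second-order cone programs of size $O(s)$ whose value is $\varphi(y)$ for all $y$ near $y^0$. Only $c$ and $G_0$ depend on $y$, and they do so affinely.*

PROOF. Consider a multiplication $ff'$ in the computation of $\Phi$. Let $\Delta$ and $\Delta'$ be the deviations of the factors from their values at $(y^0,w^0)$. Then $ff'$ is an affine function of $f$ and $f'$ plus

$$\Big(\frac{\Delta+\Delta'}2\Big)^2-\Big(\frac{\Delta-\Delta'}2\Big)^2.$$

Name all these squares $u_1,\dots,u_r$, where $r\le2s$. Every intermediate result becomes an affine function of $(y,w,u)$.

The squares have zero derivative at $(y^0,w^0)$. So the coefficient of $w$ in the affine expression for $\Phi$ is the invertible matrix in (2.3), and we may solve for $w$ affinely in $(y,u)$. Along the implicit function we obtain

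$$u_j=\ell_j^2,\qquad \ell_j=p_j(y)+b_j\cdot u,\qquad \varphi(y)=p_0(y)+(\alpha-\beta)\cdot u.\tag{6.1}$$

Here the $p_j$ are affine, and $\ell_j\to0$ as $y\to y^0$. The vectors $b_j,\alpha,\beta$ are constant, and we may take all coordinates of $\alpha$ and $\beta$ positive.

Let $\kappa$ be $\alpha$ or $\beta$. Consider the constraints

$$\begin{pmatrix}1&p_j(y)+b_j\cdot u'\\ p_j(y)+b_j\cdot u'&u_j'\end{pmatrix}\succeq0\quad(1\le j\le r)\tag{6.2}$$

on a vector $u'$, and the constraints

$$\begin{pmatrix}\zeta_j&-\eta_j\\-\eta_j&\nu_j\end{pmatrix}\succeq0\quad(1\le j\le r),\qquad\text{where }\ \nu=\kappa+2\sum_j\eta_jb_j,\tag{6.3}$$

on vectors $\eta$ and $\zeta$. Summing the inner products of corresponding blocks gives

$$\kappa\cdot u'\ \ge\ \sum_j\big(2\eta_jp_j(y)-\zeta_j\big).\tag{6.4}$$

For $y$ near $y^0$, the linear system $\nu=\kappa+2\sum_j\nu_j\ell_jb_j$ has a solution close to $\kappa$, and hence positive. The choice

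$$u'=u,\qquad\eta_j=\nu_j\ell_j,\qquad\zeta_j=\nu_j\ell_j^2$$

is then feasible and gives equality in (6.4). Thus $\kappa\cdot u$ is both the minimum of the left side under (6.2) and the maximum of the right side under (6.3).

Let $(Q_y)$ minimize

$$x_0+\alpha\cdot u'-\sum_j\big(2\eta_jp_j(y)-\zeta_j\big)$$

subject to $x_0\ge p_0(y)$, to (6.2), and to (6.3) with $\kappa=\beta$. By (6.1) its value is $\varphi(y)$.

The cone $S$ is not a projection of a section of a product of second-order cones once $n\ge3$, Fawzi (2019). Nevertheless its optimal values can be reproduced locally, even along sets of data on which Slater's condition fails identically.

THEOREM 6.2. *For each $m$ and $n$, the data of $(P)$ with finite value have a finite semialgebraic partition with the following property. Each point has a neighbourhood in its piece on which $\mu(y)$ is the value of a family $(Q_y)$ as in Theorem* 6.1, *of size polynomial in $m+n$.*

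PROOF. The function $\mu(y)$ is semialgebraic. By Theorem 5.1, for each $y$ one of finitely many systems has a nonsingular zero $w$ with $\mu(y)$ as a coordinate. Select the system, the coordinate and $w$ semialgebraically. Partition the data so that, on each piece, the first two are constant and the third is continuous. By uniqueness in the implicit function theorem, the selection agrees locally on its piece with the implicit function. Now apply Theorem 6.1.

Theorem 6.1 also shows how much a fast exact test for these programs would achieve. An *algebraic computation tree* may use real constants, the four arithmetic operations and sign tests.

COROLLARY 6.1. *Suppose that algebraic computation trees of depth $T(r)$ decide, from a second-order cone program of size $r$ and a real number $z$, whether $\mu\le z$. Let $f_1,\dots,f_N$, with $N\le s$, be algebraically dependent real polynomials in at most $s$ variables, computable together by $s$ additions, subtractions and multiplications. Then there is a non-zero polynomial $q$ with*

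$$q(f_1,\dots,f_N)=0$$

*which is computable by $O(T(Ks)+s^2)$ such operations. Here $K$ is an absolute constant, and real constants are permitted throughout.*

PROOF. Let $\rho<N$ be the generic rank of the Jacobian. Renumber the $f_i$, and fix all but $\rho$ of the variables, so that $(f_1,\dots,f_\rho)$ has invertible Jacobian at some point. Locally,

$$\varphi=f_{\rho+1}\circ(f_1,\dots,f_\rho)^{-1}$$

is defined by an $O(s)$-system.

Run the tree on $(Q_y)$ and $z$. On the paths which occur, each divisor and each tested quantity is a quotient of polynomials in $(y,z)$ computable by $O(T(Ks)+s^2)$ operations. Collect these finitely many polynomials and discard those which vanish identically. The path is constant near any point at which none of the rest vanishes.

The answer changes across the graph $z=\varphi(y)$, so the product of the remaining polynomials vanishes on it. Over a small ball the graph is a connected analytic manifold. Hence one of them, $q$, vanishes on all of it. The graph has dimension $\rho$ and lies in the Zariski closure of the image of $(f_1,\dots,f_{\rho+1})$, which is irreducible of dimension $\rho$. So $q$ vanishes on that image.

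For example, a polynomial $T$ would give an equation of polynomial complexity for the $n\times n\times n$ tensors of rank at most $n^2/4$.

## 7. Applications in matrix theory

The error bound of Sturm (2000) has exponent $2^{-k}$, where $k$ is the number of facial reduction steps. The weights give the exact exponent for each subspace.

THEOREM 7.1. *Let $L\ne Y$, and take the orthonormal basis and weights of Theorem* 3.1(a). *Let $\theta$ be the least positive degree in an adapted basis of $L$, with $\theta=1$ if there is none. Then*

$$\max\{\operatorname{dist}(X,L\cap S):X\in F(t)\}$$

*has exact order $t^\theta$ as $t\downarrow0$.*

PROOF. Let $X\in F(t)$, and write $X=Z+O(t)$ with $Z\in L$. By Proposition 3.1(a), $D_t^{-1}ZD_t^{-1}$ is bounded. Its coordinates in the basis (3.1) are then bounded, so $Z=\sum_kO(t^{\gamma_k})Z_k$. Hence $X=Z'+O(t^\theta)$ with $Z'\in L\cap Y_0$. The eigenvalues of $Z'$ are at least $-O(t^\theta)$. Adding $O(t^\theta)$ times the matrix of Proposition 3.1(b) gives a member of $L\cap S$. This proves the upper bound.

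If $\theta=1$, the lower bound follows by scaling a fixed member of $S\setminus L$. Otherwise choose $k$ with $\gamma_k=\theta$, and choose $X\in F(t)$ with $X\succeq K^{-1}D_t^2$. By (3.1), both of the matrices

$$\tfrac12X\pm\varepsilon t^\theta Z_k$$

lie in $F(t)$ for a small fixed $\varepsilon>0$. One of them is at distance at least $\varepsilon t^\theta\|\bar Z_k\|$ from $Y_0$, which contains $L\cap S$.

Basu and Mohammad-Nezhad (2024) showed that the central path becomes analytic at its endpoint after a substitution $t=\tau^\rho$ with $\rho\le2^{O(m^2+n^2m+n^4)}$. We reduce this bound to $2\cdot6^{n/2}$. The method of scaling the path and then applying the implicit function theorem was used for a special degenerate class by da Cruz Neto and others (2005).

THEOREM 7.2. *Suppose that a translate of $L$ and a translate of $L^\perp$ each contain a positive definite matrix. Let $X(t)$ and $W(t)$ be their positive definite members with $X(t)W(t)=tI$. Then, for some positive integer $q\le6^{n/2}$, both $X(\tau^{2q})$ and $W(\tau^{2q})$ extend analytically from $\tau>0$ across $\tau=0$.*

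PROOF. The orthogonality of $X(t')-X(t)$ and $W(t')-W(t)$ gives

$$\langle X(t'),W(t)\rangle+\langle X(t),W(t')\rangle=n(t+t').\tag{7.1}$$

So $X(t')\preceq2nX(t)$ and $W(t')\preceq2nW(t)$ for $t'\le t$, and (3.4) holds. The curves are bounded and semialgebraic, and have limits $X^*$ and $W^*$ with $X^*W^*=0$. By (7.1), both $\langle X(t),W^*\rangle$ and $\langle X^*,W(t)\rangle$ are $O(t)$.

It follows that $X(t)$ and $W(t)$ lie within $O(t)$ of

$$M=(L\cap\{W^*\}^\perp)+\mathbf RX^*\quad\text{and}\quad M^\perp=(L^\perp+\mathbf RW^*)\cap\{X^*\}^\perp$$

respectively. By Lemma 3.1, in a suitable basis $\tilde X=D_t^{-1}X(t)D_t^{-1}$ has a positive definite limit, and the weights balance $M$. Let $q$ be their common denominator from Theorem 3.1(c).

Since $\tilde X$ and its inverse are bounded, $X^*\in Y_0$ and $W^*\in Y_1$. Hence $\tilde X\in X^*+L_t$ and $\tilde X^{-1}\in W^*+L_t^\perp$. In terms of the basis (3.1) of $L_t$, this says

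$$\tilde X=X^*+\sum_k\xi_kZ_k(t),\qquad\langle\tilde X^{-1}-W^*,Z_k(t)\rangle=0\quad\text{for all }k.$$

Each $Z_k(t)$ is a polynomial in $\tau=t^{1/(2q)}$, and $\xi$ converges as $\tau\downarrow0$. At the limit the Jacobian with respect to $\xi$ is negative definite, because the $\bar Z_k$ are independent. So $\xi$ is analytic in $\tau$. The same is then true of $X(t)=D_t\tilde XD_t$ and $W(t)=tD_t^{-1}\tilde X^{-1}D_t^{-1}$.

EXAMPLE 7.1. The following variant of the example in Sturm (2000) shows that exponentially large denominators do occur. Let $n\ge3$, let $E_{ij}$ be the matrix units, and let $L$ be spanned by

$$E_{11}\quad\text{and}\quad E_{kk}+E_{1,k+1}+E_{k+1,1}\qquad(2\le k\le n-1).$$

Take $a_1=0$ and $a_k=2^{k-n}$ for $k\ge2$. Each generator has a single degree, so $\bar L=L$. For large $K$, the sum of the generators and $E_{nn}+KE_{11}$ is a positive definite member of $L+Y_1$. Similarly

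$$KE_{11}+2\sum_{k\ge2}E_{kk}-\sum_{k\ge3}(E_{1k}+E_{k1})$$

is a positive definite member of $L^\perp+Y_0$.

So these weights balance $L$. Their common denominator is $2^{n-2}$, and $\theta=2^{2-n}$. A residual $t$ in the original constraints therefore guarantees an accuracy only of order $t^{\theta}$. Near its solution, a residual $t$ in (4.1) guarantees an accuracy of order $t$.
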